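\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Linear Convergence in Huge-Scale Assortment Optimization:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{SPFOM}, the sampled primal-dual method that \citet{zhu2026} proposed for assortment optimization with very many customers. Their main theorem asserts that the iterates converge linearly in mean square to the unique optimum of a penalized sales-based linear program. As printed, the theorem is false: the optimum need not be unique, and the iterates can cycle even when it is. We give short, self-contained proofs of two corrected versions. The first replaces the exact inner maximization by the projected gradient step that the original proof analyzes. It gives linear convergence on every instance and for every penalty parameter. The second leaves the algorithm unchanged. It gives linear convergence when the dual step is small and no customer's subproblem has a tie at the optimal shadow prices. Neither condition can be dropped. The first result extends to multi-period and bundled markets.

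\medskip\noindent
\emph{Key words:} revenue management, sales-based linear program, primal-dual method, linear convergence
\end{abstract}

\section{Introduction}

An online retailer with limited stock must decide which products to show to each of its customers. Under attraction models of choice, the fluid version of this problem is the sales-based linear program (SBLP) of \citet{gallego2015}. Customers interact in the SBLP only through the inventory constraints, so shadow prices on inventory split it into one small problem per customer. The method \texttt{SPFOM} of \citet{zhu2026} re-solves these problems for a random batch of $B$ out of $n$ customers and then adjusts the shadow prices.

The main guarantee for the method is Theorem~2 of that paper. It concerns a penalized SBLP with parameter $\mu$. Let $R$ be the largest preference-weighted average price of any customer. The theorem states that if $\mu\le 1/(2R)$, then the penalized problem has a unique optimum $\bar y_\mu$, and the iterates satisfy
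\begin{equation}\label{eq:claim}
\Ex\|y^t-\bar y_\mu\|^2\le Cq^t\qquad\text{for all }t\ge1,
\end{equation}
for some $C>0$ and $q\in(0,1)$. This leads to the question we address:
\textit{When does \eqref{eq:claim} hold, and how little is needed to prove it?}

\subsection{Our Contributions}

The printed statement \emph{cannot be proved}, because it fails with one customer and one product (Example~\ref{ex:cycle}). The failure is typical. If the inner solver returns vertices, then convergence fails for all small $\mu$ on every instance in which inventory limits revenue (Proposition~\ref{prop:fail}). We prove two results in its place.

Theorem~\ref{thm:proj} covers \emph{every instance}. The proof in \citet{zhu2026} treats the primal update as a projected gradient step. We show that if the algorithm really takes this step, then its iterates converge linearly to an optimal solution, with $q=1-\Theta(B/n)$. When the optimum is unique, this is exactly \eqref{eq:claim}. We need no bound on $\mu$, and we allow all step sizes admitted by the general theorem in their appendix.

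Theorem~\ref{thm:exact} covers the \emph{unchanged algorithm}. It proves uniqueness and \eqref{eq:claim} for small dual steps, provided that no inner problem has a tie at the optimal shadow prices. For generic product prices and a solver that returns vertices, these are the only instances on which the algorithm can converge to an optimum.

The proof of Theorem~\ref{thm:proj} takes under two pages, including its lemmas. Its potential is a weighted sum of two squared distances. We write the dual update in an implicit form and add one primal inequality to one dual inequality, whereupon the coupling term cancels. An error bound, checked at finitely many vertices, turns the resulting decrease into a contraction. This replaces the conjugate reformulation, ghost sequence, coupled recursions and spectral lemmas of the original argument. The only outside facts used are first-order optimality conditions, elementary convexity and basic probability.

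\subsection{Organization of the Paper}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:method} gives the algorithm, the counterexamples and the two theorems. Section~\ref{sec:ext} treats more general markets, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

The analysis of \citet{zhu2026} adapts that of \citet{du2019}, who treat unconstrained saddle-point problems whose coupling matrix has full \emph{column} rank. That assumption makes the primal objective strongly convex. The coupling matrix of the SBLP has only full row rank, so the argument does not transfer.

With exact inner solutions, \texttt{SPFOM} is a randomized relative of the incremental aggregated dual gradient method of \citet{bertsekas2015}. The linear rate given there requires smooth dual components, whereas here each customer contributes a piecewise linear one. It is well known that the primal solutions in nonsmooth dual schemes need not converge without averaging \citep{larsson1999}. Our counterexamples are instances of this phenomenon.

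With projected steps, the method is a randomized block version of the Arrow--Hurwicz iteration. \citet{he2014} showed that strong convexity on one side makes the deterministic iteration converge, and we use the dual regularization in the same way. Linear rates for related randomized primal-dual methods were obtained by \citet{latafat2019}, \citet{zhuzhao2020} and \citet{alacaoglu2022}, the last being closest to our analysis. Those methods contain extrapolation, correction or augmentation terms, and their rates rest on metric subregularity of the optimality conditions. From \citet{chambolle2018} and \citet{alacaoglu2022} we borrow three devices: comparing with a full update, weighting by the inverse sampling probability, and staggering the time indices in the potential. Our setting is narrower than theirs. In return, our potential needs no cross term, and no subregularity theorem has to be imported.

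For the single dual step size $\tau=1/\mu$, the projected method reduces to randomized block coordinate ascent on the penalized objective. Linear convergence of that method under an error bound is known \citep{necoara2013,necoara2019}. The use of error bounds in place of strong convexity goes back at least to \citet{luo1992}. Our Lemma~\ref{lem:eb} is a bound of the type due to \citet{hoffman1952}. We prove it by a folklore vertex argument and claim no novelty for it. We know of no earlier proof of Theorem~\ref{thm:proj} for general $\tau$, or of Theorem~\ref{thm:exact}.

\section{Model Setup and Problem Formulation}\label{sec:model}

Write $[k]=\{1,\dots,k\}$. Norms are Euclidean unless marked otherwise, $\Pi$ denotes Euclidean projection, and $a_+$ is the coordinatewise positive part of $a$. There are $n$ customers, each with arrival rate one, and $m$ products. Product $j$ has price $r_j>0$ and capacity $c_j>0$. Customer $i$ has preference weight $w_{ij}>0$ for product $j$ and weight $w_{i0}>0$ for buying nothing. The constant in the printed theorem is
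\[
R=\max_{i\in[n]}\frac{\sum_{j\in[m]}w_{ij}r_j}{\sum_{j\in[m]}w_{ij}}.
\]

\subsection{SBLP}

The feasible sales vectors of customer $i$ form the polytope
\[
Y_i=\Big\{y_i=(y_{i0},\dots,y_{im})\ge0:\ \sum_{j=0}^m y_{ij}=1,\quad
\frac{y_{ij}}{w_{ij}}\le\frac{y_{i0}}{w_{i0}}\ \text{ for all }j\in[m]\Big\}.
\]
Put $Y=Y_1\times\dots\times Y_n$, $A_iy_i=(y_{i1},\dots,y_{im})$ and $Ay=\sum_iA_iy_i$. Then $AA^\top=nI$, so $\|A\|^2=n$. The SBLP maximizes $\ip{r}{Ay}$ over $y\in Y$ subject to $Ay\le c$.

\subsection{Penalized SBLP}

\citet{zhu2026} regularize the Lagrangian to $\ip{r}{Ay}+\ip{\eta}{c-Ay}+\frac\mu2\|\eta\|^2$, where $\mu>0$. Its minimum over $\eta\ge0$ is attained at
\[
h(y)=(Ay-c)_+/\mu,
\]
which leaves the concave problem
\begin{equation}\label{eq:pen}
\max_{y\in Y}\ P(y),\qquad P(y)=\ip{r}{Ay}-\frac1{2\mu}\|(Ay-c)_+\|^2 .
\end{equation}
Let $Y^*$ be its set of optimal solutions, which is nonempty, compact and convex. Their display~(15) prints the penalty coefficient as $+1/\mu$. We use $-1/(2\mu)$, the value that follows from their regularization and matches their dual update.

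\section{Methodology Framework and Analysis}\label{sec:method}

\subsection{The Primal-Dual Approach}

Fix $y^0\in Y$, $\eta^0\ge0$, a batch size $B\in[n]$ and a dual step size $\tau>0$. At time $t=0,1,\dots$, draw $B$ distinct customers uniformly and independently of the past. Set $y_i^{t+1}=\hat y_i^t$ for these customers and $y_i^{t+1}=y_i^t$ for the others. Then set
\begin{equation}\label{eq:dual}
\eta^{t+1}=\big((1-\tau\mu)\eta^t+\tau(Ay^{t+1}-c)\big)_+ .
\end{equation}
We consider two choices of the candidate $\hat y_i^t$, the \emph{exact step} and the \emph{projected step}:
\begin{align}
\hat y_i^t&\in\argmax_{z\in Y_i}\ \ip{r-\eta^t}{A_iz},\tag{E}\label{eq:E}\\
\hat y_i^t&=\Pi_{Y_i}\big(y_i^t+\theta A_i^\top(r-\eta^t)\big).\tag{P}\label{eq:P}
\end{align}
With \eqref{eq:E}, this is Algorithm~2 of \citet{zhu2026} with their regularized update~(16). Ties may be broken by any rule that depends only on the past. Step \eqref{eq:P}, with a step size $\theta>0$, is the one their proof substitutes for \eqref{eq:E}. Candidates are defined for all customers but computed only for the batch.

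The two steps have similar cost. When $y_{i0}$ is fixed, the point of $Y_i$ nearest to a given $z$ has $y_{ij}=\min\{(z_j-\nu)_+,\,w_{ij}y_{i0}/w_{i0}\}$, where the scalar $\nu$ is found by sorting $2m$ breakpoints. The resulting squared distance is convex in $y_{i0}$. The golden-section search of \texttt{SPFOM} therefore applies, and an iteration still costs $O(mB)$ up to logarithmic factors. Like the original analysis, ours treats the subproblems as solved exactly.

Fix $\bar y\in Y^*$. Define the optimal shadow prices and the loss of margin at those prices by
\[
\bar\eta=h(\bar y),\qquad \ell(y)=\ip{r-\bar\eta}{A(\bar y-y)}.
\]

\begin{lemma}[Error Bound]\label{lem:eb}
We have $\ell\ge0$ on $Y$ and $Y^*=\{y\in Y:\ell(y)=0,\ h(y)=\bar\eta\}$. In particular, $\bar\eta$ and $\ell$ do not depend on the choice of $\bar y$. Moreover, there is a constant $H>0$ such that
\[
\dist(y,Y^*)^2\le H\big(\ell(y)+\mu\|h(y)-\bar\eta\|^2\big)\qquad\text{for all }y\in Y.
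\]
\end{lemma}

The next lemma holds for either primal step. Write
\[
\alpha=1/\tau-\mu,\qquad u^t=\eta^t-\bar\eta,\qquad \delta^t=\eta^t-\eta^{t-1}.
\]

\begin{lemma}[Dual Step]\label{lem:dual}
Let $\tau\le1/\mu$, so that $\alpha\ge0$. For all $t\ge1$ and $\bar y\in Y^*$,
\begin{gather}
\mu\eta^t=(Ay^t-c-\alpha\delta^t)_+,\label{eq:implicit}\\
\alpha\|u^t\|^2-\alpha\|u^{t-1}\|^2\le
2\ip{u^t}{A(y^t-\bar y)}-2\mu\|u^t\|^2-\alpha\|\delta^t\|^2.\label{eq:dualineq}
\end{gather}
\end{lemma}

\noindent The lemmas are proved in Appendices~\ref{app:eb} and~\ref{app:dual}.

\subsection{A Counterexample to the Printed Theorem}

\begin{example}\label{ex:cycle}
Let $n=m=B=1$, $w_{10}=w_{11}=1$, $c_1=\mu=1/8$ and $0<r_1<3$. Then $R=r_1$, so $\mu\le1/(2R)$. The sales $x=y_{11}$ range over $[0,1/2]$, and $P=r_1x-4(x-1/8)_+^2$. The unique maximizer is $\bar x=(1+r_1)/8$, an interior point. Step \eqref{eq:E} returns $x=1/2$ if $\eta^t<r_1$ and $x=0$ if $\eta^t>r_1$. With $\tau=1/\mu$ and $\eta^0=0$, the pair $(x^t,\eta^t)$ alternates between $(1/2,3)$ and $(0,0)$. The iterates have no limit, so \eqref{eq:claim} fails however the penalty coefficient is read.

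A smaller step does not help. Fix any $\tau$ and $\eta^0$. Until a tie occurs, $\eta^t$ arises from $\eta^0$ by composing the two maps \eqref{eq:dual} with $x=0$ and $x=1/2$. These compositions produce a countable set of values that does not depend on $r_1$. For every $r_1\in(0,3)$ outside this set, no tie ever occurs, and $x^t\in\{0,1/2\}$ for all $t\ge1$.

Uniqueness can fail as well. With two copies of this customer, every division of the total sales $(1+r_1)/8$ between them is optimal.
\end{example}

The example locates two gaps in the original proof. The objective is not strongly concave, since it depends on $y$ only through $Ay$. Also, the proof identifies \eqref{eq:E} with \eqref{eq:P} by taking $\theta$ large, while its contraction estimate needs $\theta$ small.

\subsection{Optimality Guarantees}

With the projected step, linear convergence holds on every instance.

\begin{theorem}[Linear Convergence with Projected Steps]\label{thm:proj}
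Let $\mu>0$, $0<\tau\le1/\mu$ and $0<\theta\le\mu/n$, and use step \eqref{eq:P}. There are a constant $C>0$ and a random optimal solution $y^\infty\in Y^*$ such that, for all $t\ge1$,
\[
\Ex\|y^t-y^\infty\|^2+\Ex\|\eta^t-\bar\eta\|^2\le Cq^t,
\qquad q=1-\frac Bn\cdot\frac{\tau\mu\theta}{12(\theta+H)}.
\]
In particular, \eqref{eq:claim} holds whenever \eqref{eq:pen} has a unique optimal solution.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:proj}. The idea is that the term $\ip{u^t}{A(y^t-\bar y)}$ in \eqref{eq:dualineq} reappears with the opposite sign in the next primal step. Sampling only multiplies the expected effect of that step by $B/n$, so the two terms cancel after reweighting.

\begin{remark}
Theorem~EC.1 of \citet{zhu2026}, from which they derive their main theorem, assumes $\tau\le1/\mu$. Its last condition forces $\theta\|A\|^2<\mu$ for the step size used in its proof. Since $\|A\|^2=n$ (their appendix later takes this value to be $1$), Theorem~\ref{thm:proj} covers that whole range. The constant $H$ depends on the instance, including $n$, and on $\mu$. It does not depend on $B$, $\tau$, $\theta$ or the starting point. The notation $1-\Theta(B/n)$ refers to a fixed instance and fixed $\mu$.
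\end{remark}

We now return to the exact step. Call an instance \emph{tie-free} (for the given $\mu$) if each inner problem $\max_{z\in Y_i}\ip{r-\bar\eta}{A_iz}$ has exactly one solution.

\begin{theorem}[Linear Convergence with Exact Steps]\label{thm:exact}
Let $\mu>0$, let the instance be tie-free, and use step \eqref{eq:E}. Then \eqref{eq:pen} has a unique optimal solution. Moreover, there is $\tau_0>0$, depending only on the instance, $\mu$ and $\eta^0$, such that \eqref{eq:claim} holds with $q=1-\tau\mu$ whenever $0<\tau\le\tau_0B/n$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:exact}. It combines Lemma~\ref{lem:dual} with the observation that a freshly updated customer earns at least as much, at the current shadow prices, as under the optimal solution. Both hypotheses are needed, as we show next.

\begin{proposition}[Failure of Exact Steps]\label{prop:fail}
Suppose that each candidate $\hat y_i^t$ lies in a finite set $F_i$ that does not depend on $r$ or $\mu$. In each of the following cases, $\liminf_{t\to\infty}\Ex\dist(y^t,Y^*)^2>0$ for all $\tau$, $B$ and starting points.
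\begin{enumerate}
\item[(a)] No maximizer of $\ip{r}{Ay}$ over $Y$ satisfies $Ay\le c$, and $\mu$ is sufficiently small.
\item[(b)] The instance is not tie-free, and $r$ lies outside a certain finite union of hyperplanes determined by $w$, $c$, $\mu$ and the sets $F_i$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:fail}. The proposition applies to every solver that returns vertices of $Y_i$. It also applies to the inner solver of \citet{zhu2026} when the golden-section search has a fixed initial interval and number of rounds. The output is then determined by one of finitely many values of $y_{i0}$ and an ordering of the products.

\begin{example}\label{ex:step}
The condition $\tau\le1/\mu$ does not suffice in Theorem~\ref{thm:exact}. Take $n=1$, $m=2$, all weights and prices equal to $1$, $c=(3/8,3/8)$ and $\mu=1/8$. The set $AY$ has vertices $(0,0)$, $(1/2,0)$, $(0,1/2)$ and $(1/3,1/3)$. The last one is the only revenue maximizer and respects the capacities. Hence $\bar\eta=0$ and the instance is tie-free. Yet for $\tau=8$ and $\eta^0=(0,1)$, the sales alternate between $(1/2,0)$ and $(0,1/2)$, and the shadow prices between $(1,0)$ and $(0,1)$.
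\end{example}

\subsection{Parallel Computing}

With $k$ workers, Algorithm~3 of \citet{zhu2026} updates $kB$ customers at the same shadow prices and then takes one dual step. This is the iteration above with batch size $kB$, so both theorems apply directly.

\begin{corollary}\label{cor:par}
With $k\le n/B$ workers, Theorems~\ref{thm:proj} and~\ref{thm:exact} hold with $B$ replaced by $kB$. This gives $q=1-\Theta(kB/n)$, for fixed step sizes in Theorem~\ref{thm:proj} and for $\tau=\tau_0kB/n$ in Theorem~\ref{thm:exact}.
\end{corollary}

\noindent Their Corollary~1 states such a contraction for the primal distance at every single step. That form cannot hold for either primal step: in Example~\ref{ex:cycle}, an iterate started at the optimum with $\eta^0\ne\bar\eta$ moves away from it.

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:proj} does not use the particular form of the sets $Y_i$ or of the matrix $A$.

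\begin{corollary}\label{cor:gen}
Let $Y$ be a product of $N$ nonempty polytopes, let $A$ be any matrix, and let the revenue be any linear function $\ip{f}{y}$. Replace $A^\top r$ by $f$ in \eqref{eq:pen} and \eqref{eq:P}. If $0<\tau\le1/\mu$, $\theta>0$ and $\theta\|A\|^2\le\mu$, then the conclusion of Theorem~\ref{thm:proj} holds with $B/N$ in place of $B/n$.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:gen}. The corollary covers both extensions considered by \citet{zhu2026}. In the SBLP with $T$ periods, there are $N=nT$ blocks and $\|A\|^2=nT$. With bundles and a resource incidence matrix $\tilde B$, there are $N=n$ blocks and $\|A\|^2=n\|\tilde B\|^2$.

\section{Conclusions and Future Research}\label{sec:concl}

When inventory is scarce, an optimal solution usually offers some customers a mixture of assortments, and exact best responses do not settle on a mixture. A projected step removes this obstacle at comparable cost, and linear convergence then has a short elementary proof. We have not estimated the constant $H$. Bounding it in terms of market data would turn Theorem~\ref{thm:proj} into an iteration bound that is explicit in the number of customers.

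\appendix
\section{Omitted Proofs}

Throughout, $p=B/n$, and $\Ex_t$ denotes expectation given the batches drawn before time $t$. These batches determine $y^t$, $\eta^t$ and $\hat y^t$. The scalar map $x\mapsto x_+$ is nondecreasing and $1$-Lipschitz. Hence, for all vectors $a$ and $b$,
\begin{equation}\label{eq:plus}
\|a_+-b_+\|^2\le\ip{a_+-b_+}{a-b}
\qquad\text{and}\qquad
\|a_+-b_+\|\le\|a-b\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:eb}}\label{app:eb}

The function $P$ is concave with gradient $A^\top(r-h(y))$. So $y\in Y$ is optimal if and only if it maximizes $z\mapsto\ip{r-h(y)}{Az}$ over $Y$. This shows that $\ell\ge0$ on $Y$, and that every $y\in Y$ with $\ell(y)=0$ and $h(y)=\bar\eta$ is optimal. Conversely, if $y$ is optimal, then by \eqref{eq:plus},
\[
0\ge\ip{r-h(y)}{A(\bar y-y)}
=\ell(y)+\ip{h(y)-\bar\eta}{A(y-\bar y)}
\ge\ell(y)+\mu\|h(y)-\bar\eta\|^2,
\]
so both terms on the right vanish.

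Now let $\phi(y)=\ell(y)+\|h(y)-\bar\eta\|_1$, which is zero on $Y^*$ and positive on $Y\setminus Y^*$. The hyperplanes $(Ay)_j=c_j$ and $(Ay)_j=c_j+\mu\bar\eta_j$ cut $Y$ into finitely many polytopes, on each of which $\phi$ is affine. Choose $K>0$ so that $\dist(\cdot,Y^*)\le K\phi$ at the finitely many vertices of these polytopes. The function $\dist(\cdot,Y^*)-K\phi$ is convex on each of them, so the inequality holds on all of $Y$. Finally,
\[
\phi(y)^2\le2\big(\max\nolimits_Y\ell\big)\,\ell(y)+2m\|h(y)-\bar\eta\|^2,
\]
so we may take $H=2K^2\max\{\max_Y\ell,\ m/\mu\}$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Dividing \eqref{eq:dual} by $\tau$ gives $(\alpha+\mu)\eta^t=g_+$, where $g=\alpha\eta^{t-1}+Ay^t-c$. If $\eta_j^t>0$, then $g_j-\alpha\eta_j^t=\mu\eta_j^t>0$. If $\eta_j^t=0$, then $g_j-\alpha\eta_j^t=g_j\le0$. Thus $\mu\eta^t=(g-\alpha\eta^t)_+$, which is \eqref{eq:implicit}. Since also $\mu\bar\eta=(A\bar y-c)_+$, the first inequality in \eqref{eq:plus} gives
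\[
\mu\|u^t\|^2\le\ip{u^t}{A(y^t-\bar y)-\alpha\delta^t}.
\]
Substituting $2\ip{u^t}{\delta^t}=\|u^t\|^2-\|u^{t-1}\|^2+\|\delta^t\|^2$ yields \eqref{eq:dualineq}.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

Fix $t\ge1$ and put $d=\hat y^t-y^t$. The condition on $\theta$ gives $\|Ad\|^2/\mu\le\|d\|^2/\theta$. Define a potential and a residual, both sums of nonnegative terms:
\[
V_t=\frac{\dist(y^t,Y^*)^2}{p\theta}+\alpha\|u^{t-1}\|^2,
\qquad
Q_t=\frac{\|d\|^2}{\theta}+\ell(\hat y^t)+\mu\|u^t\|^2+\alpha\|\delta^t\|^2 .
\]

\paragraph{Step 1: The potential decreases.}
Let $\bar y$ be the point of $Y^*$ nearest to $y^t$. Each customer is sampled with probability $p$, and the optimality condition of the projection \eqref{eq:P} gives $\ip{d}{\hat y^t-\bar y}\le\theta\ip{r-\eta^t}{A(\hat y^t-\bar y)}$. Therefore
\begin{align*}
\frac{\Ex_t\|y^{t+1}-\bar y\|^2-\|y^t-\bar y\|^2}{p\theta}
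&=\frac{\|\hat y^t-\bar y\|^2-\|y^t-\bar y\|^2}{\theta}
=\frac{2\ip{d}{\hat y^t-\bar y}-\|d\|^2}{\theta}\\
&\le-2\ell(\hat y^t)-2\ip{u^t}{A(y^t-\bar y)}-2\ip{u^t}{Ad}-\frac{\|d\|^2}{\theta}.
\end{align*}
Add \eqref{eq:dualineq}. The terms $\ip{u^t}{A(y^t-\bar y)}$ cancel, and $\dist(y^{t+1},Y^*)\le\|y^{t+1}-\bar y\|$, so
\begin{equation}\label{eq:decrease}
\Ex_tV_{t+1}-V_t
\le-\frac{\|d\|^2}{\theta}-2\ell(\hat y^t)-2\mu\|u^t\|^2-\alpha\|\delta^t\|^2-2\ip{u^t}{Ad}
\le-\frac{Q_t}{3}.
\end{equation}
The last inequality uses
$2|\ip{u^t}{Ad}|\le\frac{3\mu}{2}\|u^t\|^2+\frac{2}{3\mu}\|Ad\|^2\le\frac{3\mu}{2}\|u^t\|^2+\frac{2}{3\theta}\|d\|^2$.

\paragraph{Step 2: The residual bounds the potential.}
Let $\gamma=1/(\tau\mu)=1+\alpha/\mu\ge1$. By \eqref{eq:implicit} and \eqref{eq:plus}, $\mu\|h(\hat y^t)-\eta^t\|\le\|Ad\|+\alpha\|\delta^t\|$. The triangle and Cauchy--Schwarz inequalities now give
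\begin{align*}
\mu\|h(\hat y^t)-\bar\eta\|^2
&\le\frac{\big(\|Ad\|+\mu\|u^t\|+\alpha\|\delta^t\|\big)^2}{\mu}
\le(1+\gamma)\Big(\frac{\|d\|^2}{\theta}+\mu\|u^t\|^2+\alpha\|\delta^t\|^2\Big),\\
\alpha\|u^{t-1}\|^2
&\le\alpha\big(\|u^t\|+\|\delta^t\|\big)^2
\le\gamma\big(\mu\|u^t\|^2+\alpha\|\delta^t\|^2\big)\le\gamma Q_t .
\end{align*}
By the first line and Lemma~\ref{lem:eb}, $\dist(\hat y^t,Y^*)^2\le2\gamma HQ_t$. Hence
\[
\dist(y^t,Y^*)^2\le2\|d\|^2+2\dist(\hat y^t,Y^*)^2\le(2\theta+4\gamma H)Q_t .
\]
With the second line, this gives $pV_t\le4\gamma(1+H/\theta)Q_t$, that is, $(1-q)V_t\le Q_t/3$. By \eqref{eq:decrease}, $\Ex_tV_{t+1}\le qV_t$, and so $\Ex V_t\le q^{t-1}\Ex V_1$.

\paragraph{Step 3: The iterates converge.}
Inequality \eqref{eq:decrease} also gives $Q_t\le3V_t$. Thus $\Ex\|u^t\|^2$ and $\Ex\|y^{t+1}-y^t\|^2=p\,\Ex\|d\|^2$ are both $O(q^t)$. By the triangle inequality in $L^2$, the sequence $y^t$ has an $L^2$ limit $y^\infty$, and
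\[
\big(\Ex\|y^t-y^\infty\|^2\big)^{1/2}
\le\sum_{s\ge t}\big(\Ex\|y^{s+1}-y^s\|^2\big)^{1/2}=O(q^{t/2}).
\]
Since $\Ex\dist(y^t,Y^*)^2\to0$ and $Y^*$ is closed, $y^\infty\in Y^*$ almost surely.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Since the instance is tie-free, $\bar y$ is the only zero of $\ell$ in $Y$. So $Y^*=\{\bar y\}$ by Lemma~\ref{lem:eb}. Choose $\kappa>0$ such that
\begin{equation}\label{eq:sharp}
\kappa\sum_{i\in[n]}\|y_i-\bar y_i\|\le\ell(y)
\end{equation}
at every vertex of $Y$. By convexity, \eqref{eq:sharp} holds on all of $Y$. Put
\[
M=\max\Big\{\mu\|\eta^0\|,\ \max_{y\in Y}\|Ay-c\|\Big\},
\qquad
\tau_0=\min\Big\{\frac1{2\mu},\ \frac{\kappa}{8M}\Big\},
\]
and let $\tau\le p\tau_0$. Induction in \eqref{eq:dual} gives $\mu\|\eta^t\|\le M$ for all $t$. As $\eta^t\ge0$, it follows from \eqref{eq:plus} that
\[
\|\delta^{t+1}\|\le\tau\|Ay^{t+1}-c-\mu\eta^t\|\le2\tau M\le p\kappa/4 .
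\]

Measure the customers' shortfall relative to $\bar y$ by
\[
\Psi(y,\eta)=\sum_{i\in[n]}\big(\ip{r-\eta}{A_i(\bar y_i-y_i)}\big)_+,
\qquad \Psi_t=\Psi(y^t,\eta^t).
\]
Step \eqref{eq:E} makes the term of each sampled customer zero, so $\Ex_t\Psi(y^{t+1},\eta^t)=(1-p)\Psi_t$. Replacing $\eta^t$ by $\eta^{t+1}$ adds at most $\|\delta^{t+1}\|\sum_i\|y_i^{t+1}-\bar y_i\|$. By \eqref{eq:sharp},
\begin{equation}\label{eq:psi}
\Ex_t\Psi_{t+1}\le(1-p)\Psi_t+\frac p4\,\Ex_t\ell(y^{t+1}).
\end{equation}
Dropping the positive parts shows that $\Psi_{t+1}\ge\ell(y^{t+1})+\ip{u^{t+1}}{A(y^{t+1}-\bar y)}$. Hence \eqref{eq:dualineq} gives
\begin{equation}\label{eq:u}
\Big(\frac\alpha2+\mu\Big)\|u^{t+1}\|^2\le\frac\alpha2\|u^t\|^2+\Psi_{t+1}-\ell(y^{t+1}).
\end{equation}
Let $W_t=(\alpha/2+\mu)\|u^t\|^2+(2/p-1)\Psi_t$. Take $\Ex_t$ in \eqref{eq:u} and add $2/p$ times \eqref{eq:psi} to get
\[
\Ex_t\Big[W_{t+1}+\frac12\ell(y^{t+1})\Big]
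\le\frac\alpha2\|u^t\|^2+\Big(\frac2p-2\Big)\Psi_t
\le(1-\tau\mu)W_t .
\]
The last step uses $\alpha/(\alpha+2\mu)\le1-\tau\mu$ and $(2-2p)/(2-p)\le1-p/2\le1-\tau\mu$. Thus $\Ex\ell(y^t)\le2W_0(1-\tau\mu)^t$ for $t\ge1$. Finally, \eqref{eq:sharp} gives $\|y^t-\bar y\|^2\le\operatorname{diam}(Y)\,\ell(y^t)/\kappa$, and \eqref{eq:claim} follows.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Let $F=F_1\times\dots\times F_n$. Once every customer has been sampled, the iterate lies in $F$. This has happened by time $t$ with probability at least $1-n(1-p)^t$. Since $F$ is finite and $Y^*$ is closed, it suffices to show that $F\cap Y^*$ is empty. Suppose that $v\in F\cap Y^*$, so that $\bar\eta=h(v)$.

(a) If $Av\le c$, then $\bar\eta=0$, and $v$ maximizes $\ip{r}{Ay}$ over $Y$ by Lemma~\ref{lem:eb}. This is excluded by assumption. Hence $\|(Av-c)_+\|\ge\varepsilon$, where $\varepsilon$ is the least positive value of this norm on $F$. For $\mu<\varepsilon^2/(2n\max_jr_j)$, we get $P(v)\le n\max_jr_j-\varepsilon^2/(2\mu)<0$. Selling nothing gives $P=0$, so $v$ is not optimal, a contradiction.

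(b) A tie yields distinct vertices $z,z'$ of some $Y_i$ with $\ip{r-h(v)}{A_i(z-z')}=0$. Here $A_i(z-z')\ne0$, because the coordinates of $z$ and of $z'$ each sum to one. Also, $h(v)$ does not depend on $r$. So $r$ lies on one of finitely many hyperplanes indexed by $(v,i,z,z')$, and these are the hyperplanes excluded in the statement.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:gen}}\label{app:gen}

In Appendices~\ref{app:eb}--\ref{app:proj}, the prices enter only through $A^\top r$, and $m$ only as the number of rows of $A$. The number $n$ enters only through the sampling probability $p$ and the inequality $\theta\|A\|^2\le\mu$. The only property of $Y$ used is that it is a product of nonempty polytopes. The same proofs therefore apply with $f$ in place of $A^\top r$ and with $p=B/N$.
\hfill$\blacksquare$

\end{document}
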